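\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sn}{\mathbb{S}(n)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{Subgroups that Reproduce the Permutation Test for Serial
Statistics, with Application to Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A permutation test for autocorrelation has guaranteed level, but its
p-value is usually simulated or approximated. We show that the
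circular correlogram of the observed series can replace the
simulation. The rank of lag $h$ among the lags $a$ with
$\gcd(a,n)=\gcd(h,n)$ gives a valid p-value for exchangeable data at
every sample size $n$, and takes $O(n\log n)$ operations. When
$\gcd(h,n)$ is bounded, its mean squared distance from the full
permutation p-value is $O(n^{-1/4+\eta})$ for every $\eta>0$. This
holds uniformly over all exchangeable laws, with no moment
assumption. The result follows from a general theorem. Subgroups of
the symmetric group asymptotically reproduce the full permutation
p-value, for all circular serial statistics of fixed order and degree
and all exchangeable data, if and only if a random element of the
subgroup preserves a vanishing fraction of the pairs at each fixed
lag. The same is true on square lattices with periodic boundary.
Finally, for a class of short-memory processes with four moments, the
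rank test remains asymptotically valid at large lags when other lags
are autocorrelated.
\end{abstract}

\section{Introduction}

A nonparametric test for autocorrelation should hold its level in
finite samples, have the power of the permutation test of
\citet{WW1943}, and be cheap to compute. \citet{BK2026} pursue this
goal by replacing Monte Carlo sampling from a group with a closed
formula derived from concentration of measure. Their finite-sample
bounds are too weak for direct use. For permutations, the bound is
$\exp(-t^2/16)$ for a statistic that lies in $[-1,1]$. Their beta
correction restores the power, but it has an $O(n^{-1/2})$ remainder
and assumes iid noise with three moments. They also ask which group
of symmetries suits a given test.

We reach the goal by changing the group. Index the data by
$\Z_n=\Z/n\Z$, and let $\hat\rho_a$ be the circular sample
autocorrelation at lag $a$. If $u$ is coprime to $n$, then the
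permutation $t\mapsto ut$ turns $\hat\rho_h$ into $\hat\rho_{uh}$.
Hence the correlogram already lists the randomization distribution
for the group of these multipliers. For prime $n$, the p-value is
\[
  \hat p_h=\frac{\#\{1\le a<n:\hat\rho_a\ge\hat\rho_h\}}{n-1}.
\]
Its validity is immediate, because a test over any subgroup is valid
\citep{H1952,CF1958}.

What needs proof is that so little is lost. The multipliers are fewer
than $n$ of the $n!$ permutations, and they are far from random.
Theorem~\ref{thm:rank} shows that $\hat p_h$ nevertheless approaches
the full permutation p-value at a polynomial rate, uniformly over all
exchangeable laws. This is a case of our main results,
Theorems~\ref{thm:main} and~\ref{thm:iff}, which determine the
subgroups that have this property for all circular serial statistics
of fixed order and degree. The condition is that a random element of
the subgroup rarely keeps two observations at their original lag. The
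data may be discrete, sparse, heavy tailed or valued in an arbitrary
space, and the statistic need not have a limit law under any
normalization.

The closest statistical work is that of \citet{KH2024} and
\citet{K2024}. They choose subgroups for location problems by
controlling a quantity they call the leak, and we borrow that word.
The classical way to compare two randomization tests is to show that
both randomization distributions have the same limit \citep{H1952}.
That method is unavailable here because there may be no limit.
\citet{D2018} uses the fast Fourier transform (FFT) on cyclic shifts
of randomly shuffled vectors to speed up the permutation test for
Pearson's correlation, and \citet{A2026} evaluates complete circular
shift tests by the FFT. Shifts do not change an autocorrelation, so
they cannot be used for our problem. That multipliers permute the
circular autocorrelations is well known in sequence design
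\citep{SP1980}. Other routes to finite-sample validity use tail
bounds, such as those of \citet{DFH2006} under symmetry and of
\citet{ZXDH2026} for permutations. Such bounds are conservative.

Our proof uses the noise stability of threshold functions. We adapt
an argument of \citet{P2004}, which \citet{DRST2014} and
\citet{HKM2014} extended to polynomials, and we rely on the
sensitivity bound of \citet{Kane2014}. With these tools we show that
a serial test rarely changes its decision when long blocks of the
series are shuffled. We also show that the same shuffle nearly
annihilates every centered low-degree function that is invariant
under a subgroup with small leak. The two facts together force the
subgroup average of the decision to be nearly constant.

\begin{remark}[Cost of Computation]
A Monte Carlo test with $M$ permutations takes of order $nM$
operations and has mean squared error of order $1/M$. The rank test is
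deterministic and takes $O(n\log n)$ operations. For prime $n$, its
mean squared error is $O(n^{-1/4+\eta})$ for all exchangeable data
and $O(n^{-1}\log^2n)$ for iid data from a fixed bounded law
(Theorem~\ref{thm:bounded}). The price is resolution: as
$\hat\rho_a=\hat\rho_{-a}$, the p-value is never below $2/(n-1)$.
\end{remark}

\section{Serial Statistics}\label{sec:serial}

\subsection{Invariance under Subgroups}

Let the sites be $\Gamma=\Z_N^D$, and put $n=N^D$. Time series are
the case $D=1$. Write $|t|$ for the sup-norm distance from $t$ to $0$
in $\Gamma$, and $\Sn$ for the group of all permutations of $\Gamma$.
The data $x=(x_t)_{t\in\Gamma}$ take values in any measurable space,
and $x\circ g=(x_{g(t)})_{t\in\Gamma}$. The window of order $w$ at
$t$ is $W_t(x)=(x_{t+y})_{y\in\{0,\dots,w-1\}^D}$.

A \emph{serial statistic of order $w$ and degree $d$} is a measurable
function of the form
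\[
  T(x)=\sum_{t_1,\dots,t_d\in\Gamma}
  K\big(W_{t_1}(x),\dots,W_{t_d}(x)\big).
\]
The real kernel $K$ is arbitrary. It may depend on $n$ and on the
multiset of entries of $x$, so centering, scaling and ranking are all
allowed. Any polynomial of degree at most $d$ in statistics of order
$w$ and degree one is again of this form.

For a subgroup $\G\le\Sn$, the randomization tail function and the
p-value are
\[
  F_\G(s;x)=\frac1{|\G|}\sum_{g\in\G}\one\{T(x\circ g)\ge s\},
  \qquad p_\G(x)=F_\G(T(x);x).
\]
We omit the subscript when $\G=\Sn$. If $X$ is exchangeable, then
\begin{equation}\label{eq:valid}
  \PP(p_\G(X)\le\alpha)\le\alpha\qquad\text{for all }\alpha\in[0,1].
\end{equation}
Indeed, at most a fraction $\alpha$ of the $g\in\G$ satisfy
$p_\G(x\circ g)\le\alpha$, and each $X\circ g$ has the law of $X$.

Let $g\in\G$ and $U\in\Gamma$ be independent and uniform. The
\emph{leak} of $\G$ at range $L$ is
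\[
  \lambda_L(\G)=\max_{h\ne0}\PP\big(|g(U+h)-g(U)|<L\big).
\]
It depends only on the group, and it controls the distance between
the two tests.

\begin{theorem}\label{thm:main}
Fix $d,w,D$ and $0<\theta<1/2$. There is a constant
$C=C(d,w,D,\theta)$ such that, for every $N\ge2$, every subgroup
$\G\le\Sn$, every serial statistic of order $w$ and degree $d$, every
exchangeable $X$ and every integer $L\ge1$,
\[
  \E\big(p_\G(X)-p(X)\big)^2
  +\E\sup_s\big|F_\G(s;X)-F(s;X)\big|^3
  \le C\left(\frac1L+\frac LN+\lambda_L(\G)\right)^{\theta}.
\]
\end{theorem}

The theorem applies in particular to a uniformly random arrangement
of any fixed list of $n$ values. To state its converse, define the
fraction of pairs at lag $j$ that the group preserves,
\[
  \kappa_j(\G)=\PP\big(g(U+j)-g(U)\in\{j,-j\}\big).
\]

\begin{theorem}\label{thm:iff}
Fix $D$, and let $\G_N\le\Sn$ be subgroups indexed by a sequence
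$N\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $w$ and $d$, $\E(p_{\G_N}(X)-p(X))^2\to0$
uniformly over all serial statistics of order $w$ and degree $d$ and
all exchangeable $X$.
\item[(b)] For every fixed $j\in\Z^D\setminus\{0\}$,
$p_{\G_N}(X)-p(X)\to0$ in probability when $T(x)=\sum_tx_tx_{t+j}$
and the $X_t$ are iid standard normal.
\item[(c)] For every fixed $j\in\Z^D\setminus\{0\}$,
$\kappa_j(\G_N)\to0$.
\end{enumerate}
\end{theorem}

Thus a subgroup that works for the autocorrelations of Gaussian white
noise works for all serial statistics and all exchangeable data. The
group need not be transitive, and it may be small. For example, when
$D=1$ and $n$ is prime, every group $\G$ of multipliers has
$\kappa_j(\G)\le2/|\G|$, so it is enough that $|\G|\to\infty$.

\subsection{Autocorrelation Statistics}

For real data, the circular sample autocorrelation at lag
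$a\in\Gamma$ is
\[
  \hat\rho_a(x)=\frac{\sum_{t\in\Gamma}(x_t-\bar x)(x_{t+a}-\bar x)}
  {\sum_{t\in\Gamma}(x_t-\bar x)^2},
\]
with $0/0=0$. All $n$ values are obtained from one FFT and its
inverse.

The statistic $\hat\rho_h$ has order $|h|+1$ and degree one. Degree
one also contains the circular Durbin--Watson statistic, rank
autocorrelations, counts of runs and turning points, and Moran's $I$
with nearest-neighbour weights. Degree two contains the two-sided
statistic $\hat\rho_h^2$ and the circular Ljung--Box statistic
$n(n+2)\sum_{h\le H}\hat\rho_h^2/(n-h)$.

Some restriction to local statistics is necessary. Let
$n\equiv1\pmod4$ be prime and let $\chi$ be the Legendre symbol. A
multiplier can only change the sign of the quadratic form
$\sum_{s,t}\chi(s-t)x_sx_t$, so the multiplier p-value of this form
is never below $1/2$.

\section{Correlogram Rank Testing}\label{sec:rank}

\subsection{Finite-Sample p-values}

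Let $D=1$, and let $\varphi$ be Euler's totient function. For
$h\in\Z_n\setminus\{0\}$, define
\[
  O_h=\{a\in\Z_n:\gcd(a,n)=\gcd(h,n)\},\qquad
  \hat p_h=\frac{\#\{a\in O_h:\hat\rho_a\ge\hat\rho_h\}}{|O_h|}.
\]
Here $|O_h|=\varphi(n/\gcd(h,n))$. Let $p_h$ be the p-value of
$\hat\rho_h$ under all $n!$ permutations.

\begin{theorem}\label{thm:rank}
Let $X\in\mathbb R^n$ be exchangeable. Then
$\PP(\hat p_h\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$, and for
every $\eta>0$,
\[
  \E(\hat p_h-p_h)^2\le Cn^{-1/4+\eta},
\]
where $C$ depends only on $\eta$ and $\gcd(h,n)$. The same holds for
the two-sided p-values based on $|\hat\rho_a|$.

More generally, the multiplier group $\Z_n^\times$ satisfies both
conclusions for every serial statistic of order $w$ and degree $d$,
with $C=C(\eta,w,d)$.
\end{theorem}

\begin{remark}[Statistics without Wrap-Around]
Place the observations at the sites $1,\dots,n$ of $\Z_{n+1}$ and a
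marker at $0$. Let the kernel vanish whenever a window contains the
marker. The result is the ordinary, non-circular statistic. The group
$\Z_{n+1}^\times$ fixes $0$, so its test is valid. Both p-values are
unchanged by cyclic shifts, and a uniform shift makes the marked
sequence exchangeable. Hence the last part of
Theorem~\ref{thm:rank} covers ordinary statistics too. For the
ordinary lag-one autocorrelation, one simply appends a zero to the
centered data before taking the FFT.
\end{remark}

\subsubsection{Power Against Local Alternatives}

\begin{corollary}\label{cor:power}
Suppose that $\gcd(h_n,n)$ is bounded and that the laws $Q_n$ are
contiguous to some sequence of exchangeable laws. Then
$\hat p_{h_n}-p_{h_n}\to0$ in $Q_n$-probability. Consequently, for
every $\eta>0$,
\[
  Q_n(p_{h_n}\le\alpha-\eta)-o(1)\le Q_n(\hat p_{h_n}\le\alpha)
  \le Q_n(p_{h_n}\le\alpha+\eta)+o(1).
\]
\end{corollary}

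This follows at once from Theorem~\ref{thm:rank} and the definition
of contiguity. The rate at which the alternatives approach the null
plays no role.

\subsubsection{Comparison with Monte Carlo}

For bounded iid data, the lags in $O_h$ attain the error rate of
$|O_h|$ independent random permutations, up to a logarithm.

\begin{theorem}\label{thm:bounded}
Let the $X_t$ be iid and nondegenerate with
$|X_t-\E X_t|\le B\sqrt{\var X_t}$, and let $2h\ne0$ in $\Z_n$. For
an absolute constant $C$,
\[
  \big[\E(\hat p_h-p_h)^2\big]^{1/2}
  \le C\,\frac{B^6+\log n}{\sqrt{|O_h|}}.
\]
\end{theorem}

\subsection{Large Lags under Dependence}

One often tests a large lag in a series that is visibly correlated at
small lags. The solar data of \citet{BK2026} are an example. Such a
series is not exchangeable, and the full permutation test can then
fail unless it is studentized \citep{RT2022}. At large lags, the rank
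test needs no such correction.

Let $X_t=H(\varepsilon_t,\varepsilon_{t-1},\dots)$ with iid
$\varepsilon_t$, and let $\gamma$ be the autocovariance function.
Following \citet{Wu2005}, put $\delta_X(j)=\|X_j-X_j'\|_4$, where
$X_j'$ is $X_j$ with $\varepsilon_0$ replaced by an independent copy.

\begin{theorem}\label{thm:dep}
Suppose that $\E X_0^4<\infty$, $\gamma(0)>0$,
$\sum_j\delta_X(j)<\infty$ and $\gamma(j)=o(j^{-1/2})$. Put
$\Sigma^2=\sum_{j\in\Z}\gamma(j)^2$. Let $1\le h_n\le n/3$ with
$\gcd(h_n,n)$ bounded.
\begin{enumerate}
\item[(i)] If $h_n\to\infty$ and
$\sqrt n\,\gamma(h_n)\to\mu\in\mathbb R$, then $\hat p_{h_n}$
converges in distribution to $1-\Phi(Z+\mu/\Sigma)$, where $Z$ is
standard normal. In particular, it is asymptotically uniform if
$\gamma(h_n)=0$.
\item[(ii)] If $\sqrt n\,\gamma(h_n)\to+\infty$, then
$\hat p_{h_n}\to0$ in probability.
\end{enumerate}
\end{theorem}

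The variance $\Sigma^2$ is the large-lag variance of \citet{B1946},
and the normal limit at a single growing lag is due in this setting
to \citet{Wu2009}. The additional point is that the other lags supply
the correct reference distribution with no tuning parameter. By
contrast, a test that compares $\sqrt n\hat\rho_{h_n}$ with the
standard normal quantile $z_\alpha>0$ has limiting size
$1-\Phi(z_\alpha\gamma(0)/\Sigma)$. This exceeds $\alpha$ unless the
process is uncorrelated.

\subsection{Multiple Lags and Spatial Data}

A statistic $S(\hat\rho_1,\dots,\hat\rho_H)$ is calibrated by ranking
it among the values $S(\hat\rho_u,\dots,\hat\rho_{Hu})$,
$u\in\Z_n^\times$. By~\eqref{eq:valid}, this is valid for
exchangeable data whatever $S$ is. For fixed $H$ and polynomial $S$
of bounded degree, Theorem~\ref{thm:rank} shows that it also
reproduces the full permutation test. The circular Ljung--Box test,
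for instance, takes $O(n\log n+nH)$ operations.

On an $N\times N$ torus, Moran's $I$ with rook weights is
$(\hat\rho_{e_1}+\hat\rho_{e_2})/2$, where $e_1,e_2$ are the unit
vectors.

\begin{corollary}\label{cor:moran}
Let $N$ be prime, $n=N^2$, and let $X$ be exchangeable. Let $\hat p$
be the fraction of linearly independent pairs $a,b\in\Z_N^2$ with
$\hat\rho_a+\hat\rho_b\ge\hat\rho_{e_1}+\hat\rho_{e_2}$. Then
$\hat p$ is a valid p-value, it can be computed in $O(n\log n)$
operations, and $\E(\hat p-p)^2\le C_\eta N^{-1/4+\eta}$ for every
$\eta>0$.
\end{corollary}

\section{Summary of Results}

For serial statistics of fixed order and degree, a subgroup
asymptotically reproduces the full permutation test exactly when it
breaks up nearly all pairs at each fixed lag. Nothing is required of
the data beyond exchangeability. The multiplier group meets this
condition, and its randomization distribution can be read from the
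correlogram. The resulting test for autocorrelation holds its level
at every sample size and uses no simulation. When $\gcd(h,n)$ is
bounded, it matches the permutation p-value under contiguous
alternatives. Under the conditions of Theorem~\ref{thm:dep}, it also
remains asymptotically valid at large lags of a dependent series.

We do not claim that the exponent $1/4$ in Theorem~\ref{thm:rank} is
optimal. Whether the rate of Theorem~\ref{thm:bounded} holds for all
exchangeable data is left open.

\appendix
\section{Technical Results and Proofs}

The published results that we use are stated in
Section~\ref{app:facts}.

\subsection{Proofs from Section~\ref{sec:serial}}

In this subsection, $C$ depends only on $d,w,D,\theta$. An
exchangeable $X$ has the law of $X\circ\pi$, with $\pi$ uniform on
$\Sn$ and independent of $X$. By conditioning, it suffices to prove
Theorem~\ref{thm:main} for $x\circ\pi$ with $x$ fixed. The kernel is
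then fixed as well. We may assume that $3w\le L\le N/8$, as otherwise
the bound is trivial.

Fix $s\in\mathbb R$ and define
\[
  f(\pi)=\one\{T(x\circ\pi)\ge s\},\qquad
  \partial(\sigma)=\PP\big(f(\pi)\ne f(\pi\sigma)\big)
  \quad\text{for }\sigma\in\Sn.
\]
We have $\partial(\sigma\sigma')\le\partial(\sigma)+\partial(\sigma')$.
Every translation $\tau$ of $\Gamma$ satisfies $f(\pi\tau)=f(\pi)$,
and so $\partial(\tau\sigma\tau^{-1})=\partial(\sigma)$.

Let $R_\sigma$ act on $L^2(\Sn)$ by $R_\sigma\phi(\pi)=\phi(\pi\sigma)$.
Then
\begin{equation}\label{eq:dirichlet}
  \partial(\sigma)=\|f-R_\sigma f\|^2=2\langle f,(I-R_\sigma)f\rangle.
\end{equation}
Let $E_k$ be the sum of the isotypic components of $L^2(\Sn)$ whose
partitions have first row $n-k$. These spaces are orthogonal and
invariant under every $R_\sigma$, and $E_0$ consists of the
constants. Write $f_k$ for the projection of $f$ onto $E_k$.

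The first lemma is the averaging argument of \citet{P2004}.

\begin{lemma}\label{lem:peres}
Let $\sigma_1,\dots,\sigma_r$ be commuting involutions, and write
$\sigma^\omega=\prod_j\sigma_j^{\omega_j}$ for $\omega\in\{0,1\}^r$.
Suppose that, for each $\pi$, the map
$\omega\mapsto T(x\circ\pi\sigma^\omega)$ is a polynomial of degree
at most $d\max(w^D,2D)$. Then
$r^{-1}\sum_j\partial(\sigma_j)\le Cr^{-\theta}$.
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:kane} to $\omega\mapsto f(\pi\sigma^\omega)$ and
average over $\pi$. For each $\omega$, the permutation
$\pi\sigma^\omega$ is uniform, and flipping $\omega_j$ multiplies it
on the right by $\sigma_j$.
\end{proof}

By a \emph{tuple} we mean an ordered $k$-tuple of distinct sites. A
function $\Psi$ on tuples is \emph{harmonic} if its sum over any one
coordinate, with the others held fixed, is zero.

\begin{lemma}\label{lem:harmonic}
Let $1\le k<n$.
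\begin{enumerate}
\item[(i)] Let $\sigma$ be a random permutation with the same law as
$\sigma^{-1}$. The norm of $\E R_\sigma$ on $E_k$ is at most the
supremum of $|\E\Psi(\sigma u)|$ over tuples $u$ and harmonic $\Psi$
with $|\Psi|\le1$.
\item[(ii)] Let $v$ be a random tuple in which all coordinates but
one are fixed, and the remaining one is uniform on a set that omits
at most $q$ sites. Then $|\E\Psi(v)|\le2q/n$ for every such $\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:rep}, each irreducible representation in $E_k$
occurs in the functions on $k$-tuples and does not occur in the
functions on $(k-1)$-tuples. Summing out a coordinate is an
equivariant map between these spaces, so every copy of the
representation consists of harmonic functions. The operator
$\E R_\sigma$ is self-adjoint. Each of its eigenvalues on $E_k$ is
therefore an eigenvalue of $\Psi\mapsto\E\Psi(\sigma\,\cdot)$ with a
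harmonic eigenfunction. Evaluating where that eigenfunction has
largest modulus proves (i).

For (ii), the sum of $\Psi$ over the given set is minus its sum over
the omitted admissible sites. For $q\le n/2$ this gives the bound
$q/(n-q)\le2q/n$, and for larger $q$ the claim is trivial.
\end{proof}

We next show that $f$ is concentrated on the spaces $E_k$ with small
$k$.

\begin{lemma}\label{lem:tail}
For every integer $J\ge1$, $\sum_{k\ge J}\|f_k\|^2\le CJ^{-\theta}$.
\end{lemma}

\begin{proof}
We may assume that $8\le J<n$. Choose a uniformly random list of
$\lfloor n/2\rfloor$ disjoint transpositions. Suppose that
$\sigma_1,\dots,\sigma_r$ are the products over disjoint parts of
this list. Each entry of $x\circ\pi\sigma^\omega$ then depends on at
most one bit, so $T$ has degree at most $dw^D$ in $\omega$, and
Lemma~\ref{lem:peres} applies.

First let the $\sigma_j$ be the individual transpositions. A uniform
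transposition $\sigma$ then satisfies
$\E\partial(\sigma)\le Cn^{-\theta}$. By~\eqref{eq:dirichlet} and
Fact~\ref{fact:rep},
\begin{equation}\label{eq:top}
  \sum_{k>n/20}\|f_k\|^2\le Cn^{-\theta}.
\end{equation}

Next put $r=\lfloor J/4\rfloor$. Colour the transpositions
independently and uniformly with $r$ colours, and let $\sigma_j$ be
the product of those of colour $j$. By symmetry,
$\E\partial(\sigma_1)\le Cr^{-\theta}$.

We bound the norm of $\E R_{\sigma_1}$ on $E_k$. Fix a tuple $u$.
Each coordinate fails to be paired with a site outside $u$ with
probability at most $k/n$. By Markov's inequality, at least $k/2$
coordinates are so paired, except with probability $2k/n$. Hence,
except with probability $2k/n+e^{-k/(2r)}$, the permutation
$\sigma_1$ moves some coordinate to a site outside $u$. Condition on
the first such index $i$ and on the images $\sigma_1u_j$, $j\ne i$.
The law of $\sigma_1$ is invariant under conjugation, so
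$\sigma_1u_i$ is conditionally uniform on the sites that belong
neither to $u$ nor to these images. This set omits fewer than $2k$
sites.

By Lemma~\ref{lem:harmonic}, the norm is at most
$e^{-k/(2r)}+6k/n$, which is below $1/2$ for $J\le k\le n/20$. Since
$I-\E R_{\sigma_1}$ is positive semidefinite, \eqref{eq:dirichlet}
gives $\sum_{J\le k\le n/20}\|f_k\|^2\le Cr^{-\theta}$. Together
with~\eqref{eq:top}, this proves the lemma.
\end{proof}

We now define the block shuffle. Put $M=2\lfloor N/(2L)\rfloor$. The
\emph{blocks} are the cubes $iL+\{0,\dots,L-1\}^D$ for
$i\in\{0,\dots,M-1\}^D$. They cover all but a fraction $2DL/N$ of the
sites. Two blocks are \emph{neighbours} if their indices differ by at
most one modulo $M$ in every coordinate.

Choose a uniform perfect matching of the blocks. For each matched
pair $i,j$ of non-neighbouring blocks, choose an independent uniform
\emph{twist} $z\in\Z_L^D$, and exchange the sites
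\[
  iL+y\quad\text{and}\quad jL+(y+z\bmod L),
  \qquad y\in\{0,\dots,L-1\}^D.
\]
All other sites stay fixed. This defines a random involution $\beta$.
Put $Q=\E R_\beta$.

\begin{lemma}\label{lem:block}
Every realization of $\beta$ satisfies
$\partial(\beta)\le CL^{-\theta}$. Consequently,
$\|f-Qf\|^2\le CL^{-\theta}$.
\end{lemma}

\begin{proof}
An exchanged pair of blocks has neighbours in at most $2(3^D-1)$
other pairs. We can therefore split the exchanged pairs into
$2\cdot3^D$ classes, none of which contains two neighbouring blocks.
A twisted exchange splits into at most $2^D$ exchanges of a box with
a translate of that box. By subadditivity, it suffices to bound
$\partial(\sigma)$ when $\sigma$ exchanges $a_\nu+y$ with $b_\nu+y$
for all $y\in A_\nu$ and all $\nu$. Here each $A_\nu\subset\Z^D$ is a
box, and the sets $a_\nu+A_\nu$ and $b_\nu+A_\nu$ all lie in
distinct, non-neighbouring blocks.

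Put $r=\lfloor L/w\rfloor-1$ and $\mathbf w=(w,\dots,w)$. For
$0\le j<r$, let $\sigma_j$ be the conjugate of $\sigma$ by the
translation through $j\mathbf w$. Then
$\partial(\sigma_j)=\partial(\sigma)$. Let
$A_\nu^+=A_\nu+\{-w,\dots,rw\}^D$. Since $(r+1)w\le L$, the enlarged
boxes $a_\nu+A_\nu^+$ and $b_\nu+A_\nu^+$ are pairwise disjoint. Each
$\sigma_j$ is a product of some of the disjoint transpositions
$(a_\nu+y,\,b_\nu+y)$, $y\in A_\nu^+$. Thus the $\sigma_j$ commute,
and $\sigma^\omega$ exchanges $a_\nu+y$ with $b_\nu+y$ exactly when
\begin{equation}\label{eq:parity}
  \sum_j\omega_j\one\{y\in A_\nu+j\mathbf w\}\quad\text{is odd}.
\end{equation}

A window that is not contained in an enlarged box does not depend on
$\omega$. The other windows come in pairs, one in $a_\nu+A_\nu^+$ and
its translate in $b_\nu+A_\nu^+$. Fix such a pair. The $j$th
indicator in~\eqref{eq:parity} is constant on the window unless one
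of the $2D$ hyperplanes bounding $A_\nu+j\mathbf w$ separates two
sites of the window. Each hyperplane moves by $w$ when $j$ increases
by one, so this happens for at most $2D$ values of $j$. Flipping any
other bit either does nothing to the two windows or exchanges their
entire contents. Hence the \emph{unordered} pair of contents depends
on at most $2D$ bits.

It follows that the counting measure of the windows of
$x\circ\pi\sigma^\omega$ is a sum of measures, each depending on at
most $2D$ bits. The statistic $T$ is the integral of $K$ against the
$d$th power of this measure, so it has degree at most $2Dd$ in
$\omega$. Lemma~\ref{lem:peres} gives
$\partial(\sigma)\le Cr^{-\theta}\le CL^{-\theta}$. The last claim
follows from~\eqref{eq:dirichlet} and Jensen's inequality.
\end{proof}

Let $P_\G$ and $P_\Gamma$ be the averages of $R_\sigma$ over $\G$ and
over the translations. Both are orthogonal projections. Put
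$\ell=\lambda_L(\G)+L/N$.

\begin{lemma}\label{lem:mix}
For $k\ge1$, the norm of $QP_\Gamma P_\G P_\Gamma Q$ on $E_k$ is at
most $\min(1,Ck\ell)$.
\end{lemma}

\begin{proof}
The operator is $\E R_\sigma$ for $\sigma=\beta'\tau'g\tau\beta$. The
five factors are independent: $\beta,\beta'$ are block shuffles,
$\tau,\tau'$ are uniform translations and $g$ is uniform on $\G$. The
law of $\sigma$ is that of $\sigma^{-1}$, so
Lemma~\ref{lem:harmonic} applies.

Fix a tuple $u$ and put $v=\tau'g\tau\beta u$. The site $v_1$ is
uniform. Given $\beta$, each difference $v_i-v_1$ with $i>1$ has the
form $g(U+h)-g(U)$ with $h\ne0$. Hence, except with probability
$2DL/N+(k-1)\lambda_L(\G)$, the site $v_1$ lies in a block that
contains no other coordinate of $v$.

Condition on such a $v$. Except with probability
$(k+3^D)/(M^D-1)\le CkL/N$, the shuffle $\beta'$ matches the block of
$v_1$ with a non-neighbouring block that contains no coordinate of
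$v$. Condition on this event, and on the partners and twists of the
other occupied blocks. The sites $\beta'v_i$, $i>1$, are now fixed.
The partner of the block of $v_1$ is uniform among the blocks still
allowed, and its twist is uniform. Therefore $\beta'v_1$ is uniform
on a set that omits at most $(2k+3^D)L^D+2DLn/N\le CknL/N$ sites.
Part (ii) of Lemma~\ref{lem:harmonic} bounds the conditional
expectation of $\Psi(\sigma u)$ by $CkL/N$ in modulus. Adding the
exceptional probabilities completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $f^\circ=f-\E f$. Since $P_\Gamma f=f$, we have
$F_\G(s;x\circ\pi)-F(s;x)=P_\G P_\Gamma f^\circ(\pi)$. By
Lemmas~\ref{lem:block} and~\ref{lem:mix},
\[
  \|P_\G P_\Gamma f^\circ\|^2
  \le2\|f-Qf\|^2+2\|P_\G P_\Gamma Qf^\circ\|^2
  \le CL^{-\theta}+C\sum_{k\ge1}\min(1,k\ell)\|f_k\|^2 .
\]
By Lemma~\ref{lem:tail}, the last sum is at most
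$\ell\sum_{J\le\lceil1/\ell\rceil}\sum_{k\ge J}\|f_k\|^2\le C\ell^\theta$.
Thus
\begin{equation}\label{eq:pointwise}
  V:=\sup_s\E\big(F_\G(s;x\circ\pi)-F(s;x)\big)^2
  \le C(1/L+\ell)^\theta .
\end{equation}

It remains to pass from a fixed threshold to the observed one. Let
$s_1>\dots>s_m$ be the possible values of $T(x\circ\pi)$. Let $q_i$
be the probability of $s_i$, and let $\hat q_i$ be the fraction of
$g\in\G$ with $T(x\circ\pi g)=s_i$. Put
\[
  \Delta_i=\sum_{j\le i}(\hat q_j-q_j),\qquad
  c_i=\Delta_i^2+\Delta_i\Delta_{i-1}+\Delta_{i-1}^2 .
\]
Then $\Delta_0=\Delta_m=0$, $c_i\ge\frac34\Delta_i^2$ and
$\E c_i\le3V$. Also
$(\hat q_i-q_i)c_i=\Delta_i^3-\Delta_{i-1}^3$. Summing this identity
gives
\[
  \sum_i\hat q_ic_i=\sum_iq_ic_i,\qquad
  \max_i|\Delta_i|^3\le\sum_iq_ic_i .
\]
The $q_i$ are not random, so $\E\max_i|\Delta_i|^3\le3V$. Finally,
replacing $\pi$ by $\pi g$ preserves its law and leaves the
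$\hat q_i$ unchanged. Averaging over $g\in\G$ gives
\[
  \E(p_\G-p)^2=\E\sum_i\hat q_i\Delta_i^2
  \le\tfrac43\,\E\sum_iq_ic_i\le4V .
\]
The theorem now follows from~\eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Clearly (a) implies (b).

Assume (c). Let $\one_h$ be the indicator of
$\{(t,t+h):t\in\Gamma\}$ in $\ell^2(\Gamma\times\Gamma)$, and let
$\Pi$ be the orthogonal projection onto the $\G_N$-invariant
functions. By the Cauchy--Schwarz inequality,
\[
  \PP\big(g(U+h)-g(U)=j\big)=\frac{\langle\one_h,\Pi\one_j\rangle}{n}
  \le\left(\frac{\langle\one_j,\Pi\one_j\rangle}{n}\right)^{1/2}
  \le\kappa_j(\G_N)^{1/2}.
\]
Summing over $0<|j|<L$ shows that $\lambda_L(\G_N)\to0$ for each
fixed $L$. Let $N\to\infty$ and then $L\to\infty$ in
Theorem~\ref{thm:main} to obtain (a).

Assume (b), and fix $j$. For $N>2|j|$ and $g\in\Sn$, put
$Z_g=n^{-1/2}\sum_tX_{g(t)}X_{g(t+j)}$, and let $e$ be the identity.
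The correlation $c(g)=\E Z_eZ_g\ge0$ is the fraction of pairs at lag
$j$ that $g$ preserves. Its average is $\kappa_j(\G_N)$ over $\G_N$
and $2/(n-1)$ over $\Sn$. By Fact~\ref{fact:clt} and a subsequence
argument, the law of $(Z_e,Z_g)$ approaches the standard bivariate
normal law with correlation $c(g)$, uniformly in $g$.

Averaging over $\Sn$ shows that the permutation distribution function
of $Z_e$ has, at each point $s$, mean tending to $\Phi(s)$ and
variance tending to zero. Since $\Phi$ is continuous, it converges
uniformly in probability. Hence $p(X)-\bar\Phi(Z_e)\to0$ in $L^1$,
where $\bar\Phi=1-\Phi$. By (b), the same is true of $p_{\G_N}(X)$.

Let $Y$ be the average of $\bar\Phi(Z_g)$ over $\G_N$. It differs by
$o(1)$ in $L^1$ from the average of $p_{\G_N}(X\circ g)$. The latter
is the fraction of pairs $g,g'\in\G_N$ with $Z_{g'}\ge Z_g$, which is
at least $1/2$. As $\E Y\to1/2$ and $0\le Y\le1$, we conclude that
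$\var Y\to0$. On the other hand,
\[
  \var Y=\frac1{|\G_N|}\sum_{g}\cov\big(\Phi(Z_e),\Phi(Z_g)\big)
  =\frac1{|\G_N|}\sum_g\frac{\arcsin(c(g)/2)}{2\pi}+o(1)
  \ge\frac{\kappa_j(\G_N)}{4\pi}+o(1).
\]
This proves (c).
\end{proof}

\subsection{Proofs from Section~\ref{sec:rank}}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
If $u$ is uniform on $\Z_n^\times$ and $a\ne0$, then $ua$ is uniform
on $O_a$. Put $q=\gcd(a,n)$. The set $O_a$ has
$\varphi(n/q)\ge\varphi(n)/q$ elements, and at most $2L/q$ of them
are within distance $L$ of zero. Therefore
$\lambda_L(\Z_n^\times)\le2L/\varphi(n)$. Take
$L=\lceil\sqrt n\rceil$, recall that $\varphi(n)\ge cn/\log n$, and
choose $\theta$ close to $1/2$. Theorem~\ref{thm:main}
and~\eqref{eq:valid} give the statement for general serial
statistics.

Since $\hat\rho_h(x\circ u)=\hat\rho_{uh}(x)$, the multiplier p-value
of $\hat\rho_h$ is $\hat p_h$. Write $h=uq$ with $q=\gcd(h,n)$ and
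$u$ a unit. Both p-values for lag $h$ and data $X$ equal those for
lag $q$ and the exchangeable data $X\circ u$. The statistics
$\hat\rho_q$ and $\hat\rho_q^2$ have order $q+1$ and degree at most
two, so the general statement applies.
\end{proof}

In the next two proofs we take $\E X_t=0$ and put
$Z_a=n^{-1/2}\sum_{t\in\Z_n}X_tX_{t+a}$. For nonconstant data,
$\hat\rho_a$ is an increasing affine function of $Z_a$ whose
coefficients are symmetric in the data and free of $a$. So the
p-values can be computed from the $Z_a$. Let $\hat F$ be the
empirical distribution function of $(Z_a)_{a\in O_h}$.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Scale so that $\var X_t=1$, and put $m=|O_h|$. The $Z_a$, $a\in O_h$,
have variance one and a common characteristic function $\psi$. Let
$\hat\psi$ be the characteristic function of $\hat F$. Then
\[
  \E|\hat\psi(t)-\psi(t)|^2=\frac1{m^2}\sum_{a,b\in O_h}
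  \Big(\E e^{it(Z_a-Z_b)}-\E e^{it(Z_a-Z_b')}\Big),
\]
where $Z_b'$ is a copy of $Z_b$ independent of $Z_a$. Every summand
is a covariance, of modulus at most $\min(1,t^2)$.

For given $a$, at most eight values of $b$ satisfy
$b\in\{\pm a,\pm2a\}$ or $2b=\pm a$. For all other $b$, each monomial
in $Z_aZ_b$, $Z_a^2Z_b$ and $Z_aZ_b^2$ contains some $X_t$ exactly
once. In that case $Z_a-Z_b$ and $Z_a-Z_b'$ have the same first three
cumulants.

By Fact~\ref{fact:cum}, the $j$th cumulants of $Z_a$, $Z_a-Z_b$ and
$Z_a-Z_b'$ are at most $j!\,n(CB^2/\sqrt n)^j$ in modulus. Let
$|t|\le\Theta=c\sqrt n/B^6$, with $c$ a small absolute constant. The
cumulant series then converge, and their terms of order three and
higher total at most $CB^6|t|^3/\sqrt n\le t^2/4$. It follows that
\[
  \E|\hat\psi(t)-\psi(t)|^2\le\frac{8\min(1,t^2)}{m}
  +\frac{CB^8t^4e^{-t^2/2}}{n},\qquad
  |\psi(t)-e^{-t^2/2}|\le\frac{CB^6|t|^3e^{-t^2/4}}{\sqrt n}.
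\]
Esseen's smoothing inequality and Minkowski's inequality give
\[
  \Big\|\sup_s|\hat F(s)-\Phi(s)|\Big\|_2
  \le C\int_0^\Theta\frac{\|\hat\psi(t)-e^{-t^2/2}\|_2}{t}\,dt
  +\frac C\Theta\le C\,\frac{B^6+\log n}{\sqrt m}.
\]
The full permutation distribution function is the average of $\hat F$
over all rearrangements of the data. By convexity it obeys the same
bound, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
We use the projection method of \citet{Wu2005,Wu2009}. Let $Y,Y^*$ be
two processes of the same causal form as $X$, driven by the same
innovations. The martingale difference of $Y_tY^*_{t+k}$ at
$\varepsilon_i$ has $L^2$ norm at most
$\|Y^*_0\|_4\delta_Y(t-i)+\|Y_0\|_4\delta_{Y^*}(t+k-i)$, where the
coefficients vanish at negative arguments. By orthogonality, for
every integer $k$ and every interval $I$,
\begin{equation}\label{eq:proj}
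  \Big\|\sum_{t\in I}\big(Y_tY^*_{t+k}-\E Y_tY^*_{t+k}\big)\Big\|_2
  \le|I|^{1/2}\sum_j\big(\|Y^*_0\|_4\delta_Y(j)
  +\|Y_0\|_4\delta_{Y^*}(j)\big).
\end{equation}
A circular sum consists of two such sums. Thus $\var Z_a$ is bounded
uniformly in $a$ and $n$.

Put $Y_t=\E(X_t\mid\varepsilon_t,\dots,\varepsilon_{t-q})$. Then
$\delta_Y\le\delta_X$ and
$\delta_{X-Y}(j)\le2\min(\delta_X(j),\|X_0-Y_0\|_4)$. Let $Z_a^Y$ be
$Z_a$ computed from $Y$. By~\eqref{eq:proj} and dominated
convergence, $\var(Z_a-Z_a^Y)\to0$ as $q\to\infty$, uniformly in $a$
and $n$. The autocovariances of both $X$ and $Y$ are bounded by the
summable sequence $\sum_i\delta_X(i)\delta_X(i+|j|)$. Hence
$\sum_j|\gamma(j)|<\infty$, and
$\Sigma_q^2:=\sum_j\gamma_Y(j)^2\to\Sigma^2$.

Now fix $q$. Consider lags $a,b$ for which $|a|,|b|,|2a|,|2b|$ and
$|a\pm b|$ all tend to infinity. For large $n$, each product
$Y_tY_{t+a}$ has independent factors, so it has mean zero and bounded
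fourth moment. The expectation $\E Y_tY_{t+a}Y_sY_{s+b}$ vanishes
unless every index is within $q$ of another one. That would force
$|a-b|\le2q$ or $|a+b|\le2q$, so $Z_a^Y$ and $Z_b^Y$ are
uncorrelated. The same argument with $b=a$ leaves only the terms with
$|t-s|\le q$. These equal $\gamma_Y(t-s)^2$, apart from $O(q^2)$
terms at the ends of the sample, so $\var Z_a^Y\to\Sigma_q^2$.

Fact~\ref{fact:clt}, followed by $q\to\infty$, shows that
$Z_a-\E Z_a$ and $Z_b-\E Z_b$ converge jointly to independent
$N(0,\Sigma^2)$ variables. For a single lag, only
$|a|,|2a|\to\infty$ is needed. The means are
\begin{equation}\label{eq:mean}
  \E Z_a=n^{-1/2}\big((n-a)\gamma(a)+a\gamma(n-a)\big),\qquad0<a<n.
\end{equation}

Let $a,b$ be independent and uniform on $O_{h_n}$. This set has at
least $cn/\log n$ elements. The separation conditions therefore hold
in probability, and the average of $|\E Z_a|$ is at most
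$2\sqrt n\sum_j|\gamma(j)|/|O_{h_n}|\to0$. The first two moments of
$\hat F(s)$ thus converge to $\Phi(s/\Sigma)$ and its square. It
follows that $\hat F\to\Phi(\cdot/\Sigma)$ uniformly in probability,
and so
\[
  \hat p_{h_n}=1-\Phi(Z_{h_n}/\Sigma)+o_P(1).
\]
Finally use~\eqref{eq:mean} with $\gamma(j)=o(j^{-1/2})$ and
$h_n\le n/3$. In case (i), $\E Z_{h_n}\to\mu$, so $Z_{h_n}$ converges
in distribution to $N(\mu,\Sigma^2)$. In case (ii),
$\E Z_{h_n}\to\infty$ while the variance stays bounded.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moran}]
Take $\G=GL_2(\Z_N)$. We have
$\hat\rho_a(x\circ g)=\hat\rho_{ga}(x)$, and $(ge_1,ge_2)$ is uniform
on the linearly independent pairs. Hence $\hat p=p_\G$. For $h\ne0$,
the site $gh$ is uniform on the nonzero sites, so
$\lambda_L(\G)\le4L^2/(n-1)$. Apply~\eqref{eq:valid} and
Theorem~\ref{thm:main} with $L=\lceil\sqrt N\rceil$.

To compute $\hat p$, sort the $\hat\rho_a$, $a\ne0$, and count all
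pairs whose sum reaches the threshold. Then subtract the
corresponding count within each of the $N+1$ lines through the
origin.
\end{proof}

\subsection{Technical Results}\label{app:facts}

\begin{fact}[\citealp{Kane2014}]\label{fact:kane}
Let $\phi=\one\{P\ge0\}$, where $P$ is a real polynomial of degree at
most $c$ on $\{0,1\}^r$ and $r\ge2$. Let $\omega$ be uniform, and let
$\omega^{(j)}$ be $\omega$ with bit $j$ flipped. For a constant $C_c$
depending only on $c$,
\[
  \sum_{j=1}^r\PP\big(\phi(\omega)\ne\phi(\omega^{(j)})\big)
  \le C_c\sqrt r\,(\log 2r)^{C_c}.
\]
\end{fact}

\begin{fact}[{\citealp[Chapters 3 and 7]{Dia1988}}]\label{fact:rep}
The irreducible representation of $\Sn$ indexed by a partition $\nu$
occurs in the functions on ordered $k$-tuples of distinct sites if
and only if $\nu_1\ge n-k$. The average of all transpositions acts on
it as the scalar $\sum_i\nu_i(\nu_i-2i+1)/(n(n-1))$. In particular,
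this scalar is at most $(\nu_1-1)/(n-1)$, which equals $1-k/(n-1)$
when $\nu_1=n-k$.
\end{fact}

A family of random variables has a given \emph{dependency graph} if
any two disjoint subfamilies with no edge between them are
independent.

\begin{fact}[{\citealp[Section 3.2]{Ross2011}}]\label{fact:clt}
Let $S_n$ be a sum of $O(n)$ centered random vectors of fixed
dimension. Suppose that they have uniformly bounded fourth moments
and a dependency graph of bounded degree. If the covariance matrix of
$n^{-1/2}S_n$ converges, then $n^{-1/2}S_n$ converges in distribution
to the centered normal law with that covariance. (The vector form
follows from the scalar one by the Cram\'er--Wold device.)
\end{fact}

\begin{fact}[{\citealp[Chapter 9]{FMN2016}}]\label{fact:cum}
Let $S$ be a sum of $m$ random variables, each bounded by $A$ in
modulus, with a dependency graph of maximum degree $\Delta$. The
$j$th cumulant of $S$ is at most
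$2^{j-1}j^{j-2}m(\Delta+1)^{j-1}A^j$ in modulus.
\end{fact}

\end{document}
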